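# ROUNDING, NOT RECURRENCE: A SHORT PROOF OF THE ANGULAR GAP THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear Fourier neural operator with a frequency cutoff cannot approximate, in operator norm, a nonconstant multiplier that depends only on direction. The angular gap theorem of Anonymous (2027) gives the exact size of the obstruction. Its proof goes through a lemma stating that rational directions are dense and that each recurs above every cutoff. We prove the whole theorem with no auxiliary lemma. First, the lower bound takes one line: evaluate the error at the rounded frequency $\lfloor tn\rfloor$ and let $t\to\infty$. Second, sharpness is read off Parseval's identity. Third, the argument never uses recurrence of directions, and so it also works on shifted lattices where no direction occurs twice. The same line covers linear factorized Fourier networks.

## 1 INTRODUCTION

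The linear part of a Fourier neural operator layer (FNO; Li et al., 2021) has a free matrix at each frequency up to a cutoff $K$ and a single matrix $W$ beyond it. Suppose that such a layer $S$ is to approximate a multiplier $T_\sigma$ whose symbol is constant along rays. The main theorem of *Direction, Not Bandwidth* (Anonymous, 2027, Theorem 2) says that the least possible error, whatever $K$ is, equals the radius of the smallest ball containing the values of $\sigma$.

The original proof first determines the set of all directions that occur above the cutoff. This can be skipped. Fix one unit vector $n$, rational or not, and round $tn$ down to a lattice point $k_t$. Then $k_t/t\to n$, and once $k_t$ has passed the cutoff,

$$\|T_\sigma-S\|\ \ge\ \|\sigma(k_t)-W\|\ =\ \|\sigma(k_t/t)-W\|\ \xrightarrow[t\to\infty]{}\ \|\sigma(n)-W\|. \tag{1}$$

This is the entire lower bound. The note develops it in three steps.

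- We obtain the theorem at full strength, including attainment and the extension to all depths and widths (§3).
- We compare the two proofs step by step (Table 1).
- We apply (1) in two settings outside the original theorem. In one of them the recurrence used by the original proof is false (§4).

## 2 ORDER-ZERO MULTIPLIERS AND TRUNCATING LAYERS

**Multipliers.** Fields lie in $L^2(\mathbb T^d;\mathbb C^c)$, where $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ has normalized measure. For matrices and for operators on $L^2$, $\|\cdot\|$ is the operator norm. A bounded matrix-valued symbol $a$ defines $\widehat{T_au}(k)=a(k)\hat u(k)$, and

$$\|T_a\|=\sup_k\|a(k)\|. \tag{2}$$

Indeed, Parseval's identity $\|T_au\|_{L^2}^2=\sum_k|a(k)\hat u(k)|^2$ gives "$\le$", and the fields $ve^{ik\cdot x}$ give "$\ge$".

**Targets.** Let $\sigma\in C(\mathbb S^{d-1};\mathbb C^{c\times c})$. We write $\sigma(\xi)=\sigma(\xi/|\xi|)$, which is a continuous function of $\xi\in\mathbb R^d\setminus\{0\}$, and put $\sigma(0)=0$. Assigning another value to the zero mode, or omitting that mode, changes nothing below. Set

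$$r(W):=\sup_{n\in\mathbb S^{d-1}}\|\sigma(n)-W\|,\qquad \delta_\infty(\sigma):=\inf_{W\in\mathbb C^{c\times c}}r(W).$$

A minimizer of $r$ is called a *Chebyshev center* of $\sigma(\mathbb S^{d-1})$.

**Layers.** The class $\mathcal L_K$ consists of the multipliers whose symbol is an arbitrary table $A_k$ for $|k|_\infty\le K$ and one *pointwise matrix* $W$ for $|k|_\infty>K$.

## 3 WHAT ONE LIMIT PROVES

The two statements in this section are Theorem 2 and Corollary 3 of Anonymous (2027). Appendix A proves them using only §2.

**Theorem 1 (Angular gap).** *Let $\sigma\in C(\mathbb S^{d-1};\mathbb C^{c\times c})$.*

*(a) For every $K\in\mathbb N$ and every $S\in\mathcal L_K$ with pointwise matrix $W$,*
$$\|T_\sigma-S\|\ \ge\ r(W)\ \ge\ \delta_\infty(\sigma).$$

*(b) A Chebyshev center exists. For every $K$, taking it as $W$ and setting $A_k=\sigma(k)$ gives $\|T_\sigma-S\|=\delta_\infty(\sigma)$.*

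*(c) The best error $\inf_{S\in\mathcal L_K}\|T_\sigma-S\|$ tends to zero as $K\to\infty$ exactly when $\sigma$ is constant on the sphere.*

**Corollary 2 (Any depth and width).** *Theorem 1 remains true for the class $\mathcal A_K$ of linear networks with $c$ input and output channels. These are built from cutoff-$K$ layers of any widths and constant lifting and projection matrices, by composition, sums and scalar multiples.*

Table 1 shows where the proof is shorter. The original constructs a test frequency by approximating, clearing denominators and dilating. Rounding replaces all three operations, because the single limit $t\to\infty$ both corrects the direction and carries the frequency past the cutoff.

Table 1: The steps of the two proofs. "Lemma 1" is the direction-set lemma of Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Find a frequency pointing near $n$ | Choose a rational $q$ near $n$, bound the effect of normalizing it, clear denominators (Lemma 1) | Take $\lfloor tn\rfloor$ |
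| Pass the cutoff | Use $k\mapsto jk$ to show that the direction set is independent of $K$ (Lemma 1) | Same limit |
| Bound the error at that frequency | Test on one mode | Test on one mode |
| Reach the direction $n$ | Equate suprema over a dense set and the sphere | Continuity at $n$ |
| Show attainment | Multiplier norm and Lemma 1 again | Multiplier norm |

## 4 WHAT THE PROOF DOES NOT NEED

Line (1) asks only for frequencies $k_t$ with $k_t/t\to n$ at which the layer eventually acts as $W$.

**No recurring directions.** Anonymous (2027) attribute the gap to the fact that each lattice direction reappears above every cutoff. Bloch-periodic boundary conditions remove this property and leave the gap unchanged. They replace the frequency set $\mathbb Z^d$ by a translate $\mathbb Z^d+\theta$.

**Proposition 3 (Shifted lattices).** *Let $\theta\in\mathbb R^d$, and define $T_\sigma$ and $\mathcal L_K$ using the orthonormal basis $\{e^{ik\cdot x}:k\in\mathbb Z^d+\theta\}$ on $[0,2\pi]^d$.*

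*(a) Theorem 1 holds with the same constant $\delta_\infty(\sigma)$.*

*(b) If $d\ge2$ and $1,\theta_1,\theta_2$ are linearly independent over $\mathbb Q$, no two frequencies have the same direction.*

In case (b), a direction disappears for good as soon as the cutoff passes its one frequency. The recurrence step of the original proof is therefore false there, while (1) still applies.

**No finite set of retained modes.** The factorized FNO of Tran et al. (2023) transforms each axis separately. With cutoff $K$, its spectral convolution has symbol $\sum_jR_j(k_j)$, where $R_j(m)=0$ for $|m|>K$. For $d\ge2$ this acts on infinitely many modes and in general lies outside $\mathcal L_K$.

**Proposition 4 (Factorized layers).** *Let $S$ be a bounded multiplier on $\mathbb T^d$ whose symbol equals $W$ whenever $\min_j|k_j|>K$. Then $\|T_\sigma-S\|\ge r(W)\ge\delta_\infty(\sigma)$. This applies to every linear network built from factorized and ordinary layers with cutoff $K$.*

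## 5 RELATED WORK

**Truncation in neural operators.** Theorem 1, Corollary 2 and the optimal layer are due to Anonymous (2027), whose proof is the only earlier one of the full statement that we know. We keep their single-mode test and their argument for the corollary. Subedi & Tewari (2024) study truncation on Sobolev inputs, where the error does decay with $K$.

**Gohberg's lemma.** Since $S-W$ has finite rank for $S\in\mathcal L_K$, Theorem 1(a) is an instance of a principle going back to Gohberg (1960): a compact perturbation cannot reduce the norm of an order-zero operator below the size of its symbol at infinity. Molahajloo & Wong (2010) prove a version on the circle, Dasgupta & Ruzhansky (2013) on compact Lie groups, and Măntoiu (2022) on compact abelian groups. Speciel (2025, Appendix A) presents the classical argument, which tests on wave packets $e^{itn\cdot x}f(x)$. Line (1) is a periodic form of that test, with the envelope $f$ dropped and the frequency rounded. Those works allow symbols that depend on $x$, and their proofs are correspondingly longer. We use none of their results.

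**Rescaling and rounding.** Recovering a continuous symbol from its values on $t^{-1}\mathbb Z^d$ is familiar from the converse to the restriction theorem of de Leeuw (1965), due to Igari (see Stempak, 2001). The limit $\lfloor tn\rfloor/t\to n$ is folklore. Our contribution is to use it in place of the direction-set lemma and to draw the consequences in §4.

## 6 LIMITATIONS AND CONCLUSION

The original proof is already short and elementary, so the saving is small in absolute terms: its one lemma is removed, and the lower bound becomes one line. Like the original theorem, our results concern linear networks. We do not revisit the ensemble identity (Anonymous, 2027, Theorem 4), which is a separate variance computation and does not use that lemma.

The angular gap needs no arithmetic property of the frequencies. It is enough that every ray stays within a bounded distance of them.

## A PROOFS AND SUPPORTING REMARKS

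### A.1 THE ANGULAR GAP THEOREM

*Proof of Theorem 1.* (a) Fix $n\in\mathbb S^{d-1}$ and let $k_t=\lfloor tn\rfloor$, coordinate by coordinate. Since $|k_t-tn|_\infty<1$, we have $k_t/t\to n$, and hence $|k_t|_\infty>K$ for large $t$. For such $t$, (2) gives

$$\|T_\sigma-S\|\ \ge\ \|\sigma(k_t)-W\|\ =\ \|\sigma(k_t/t)-W\|\ \longrightarrow\ \|\sigma(n)-W\|.$$

Take the supremum over $n$.

(b) The function $r$ is 1-Lipschitz and tends to infinity with $\|W\|$, so it has a minimizer. If $A_k=\sigma(k)$, each value of the error symbol is $0$ or of the form $\sigma(n)-W$. Thus $\|T_\sigma-S\|\le r(W)$ by (2), and (a) gives equality.

(c) By (a) and (b), the best error is $\min r$ for every $K$, and $r(W)=0$ means that $\sigma\equiv W$ on the sphere. □

*Proof of Corollary 2.* Symbols add and multiply frequency by frequency, so each allowed operation preserves constancy on $|k|_\infty>K$. Hence $\mathcal A_K=\mathcal L_K$. □

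### A.2 THE TWO EXTENSIONS

*Proof of Proposition 3.* (a) Identity (2) holds for the shifted orthonormal basis. Repeat the proof of Theorem 1 with $k_t=\lfloor tn\rfloor+\theta$, which still satisfies $k_t/t\to n$.

(b) Suppose that $p+\theta$ and $q+\theta$ have the same direction, where $p,q\in\mathbb Z^d$ are distinct. Then $m:=q-p=\lambda(p+\theta)$ for some $\lambda\ne0$. Since $\theta_1$ is irrational, $m_1\neq0$. Therefore $m_2(p_1+\theta_1)=m_1(p_2+\theta_2)$ is a nontrivial integer relation among $1,\theta_1,\theta_2$, a contradiction. □

*Proof of Proposition 4.* Fix $n\in\mathbb S^{d-1}$ and let $k_t$ have coordinates $\lfloor tn_j+\sqrt t\rfloor$. Then $k_t/t\to n$, and every coordinate tends to infinity in absolute value, whether or not $n_j=0$. So $S$ acts as $W$ at $k_t$ for large $t$, and (1) applies. Finally, factorized layers, ordinary layers and constant matrices have bounded symbols that are constant on $\{\min_j|k_j|>K\}$. Sums and products preserve this property. □

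### A.3 SUPPORTING REMARKS

*Remark 5 (Density follows from the theorem).* Let $\mathcal N_K=\{k/|k|:k\in\mathbb Z^d,\ |k|_\infty>K\}$. Take the scalar symbol $\sigma(n)=\operatorname{dist}(n,\mathcal N_K)$, with $A_k=\sigma(k)$ and $W=0$. Then $S=T_\sigma$, so Theorem 1(a) forces $\sigma\equiv0$, and $\mathcal N_K$ is dense. Every proof of the theorem thus establishes this density at least implicitly. In ours it comes from the inequality $|\lfloor tn\rfloor-tn|_\infty<1$.

*Remark 6 (Real fields).* As in Anonymous (2027, Remark 8), real inputs suffice for the lower bound when $\sigma(-n)=\overline{\sigma(n)}$ and $W$ is real. For $|k|_\infty>K$, the real field $ve^{ik\cdot x}+\bar ve^{-ik\cdot x}$ has norm $\sqrt2\,|v|$, and its image under $T_\sigma-S$ has norm $\sqrt2\,|(\sigma(k)-W)v|$. This gives the first inequality in (1), and the limit is unchanged.
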